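# An Efficiency Bound for the Multiscale Comparison of Trend Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khismatullina and Vogt (2022) test which of a fixed number of Lipschitz time trends differ, and where. We ask how much power their test leaves unused when errors and covariates are jointly stationary, have four moments and have polynomially decaying dependence. For laws with a smooth conditional density, we find the exact detection constant over a wide range of scales. It is given by a Fisher information rate, and no test can beat it even if the law is known. We construct a single test that attains it without a model for the marginal distribution, the serial dependence or the link between errors and covariates. Under the original assumptions, this test makes every rejection that the original test makes and has the same asymptotic size. The gain can be any factor, even when the errors on their own are Gaussian white noise. All results are asymptotic and pointwise in the law.

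## 1 Introduction

Panels of economic time series are often used to decide whether several countries or markets share a trend. Khismatullina and Vogt (2022), henceforth KV, study this question in the model

$$Y_{it}=m_i(t/T)+\beta_i^\top X_{it}+\alpha_i+\varepsilon_{it},\qquad 1\le i\le n,\quad 1\le t\le T, \tag{1.1}$$

with stationary errors and covariates. They test the hypotheses $H_0^{[i,j]}(u,h)$ that $m_i=m_j$ on $[u-h,u+h]$, simultaneously over many pairs and intervals. Their Proposition 4.4 gives consistency against differences of larger order than $\sqrt{\log T/(Th)}$. They give no lower bound.

Two features of their model suggest that more is possible. First, the only orthogonality imposed on errors and covariates concerns contemporaneous first differences. The covariates may therefore say a great deal about the noise after $\beta_i^\top X_{it}$ has been removed. Second, the fixed effects $\alpha_i$ make the level of each series irrelevant. We may thus add a nonlinear function of current and past noise to the data without knowing its mean.

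We determine what these features are worth. Let $\Delta_{ij}(u,h)$ be the kernel-weighted sum of $m_i-m_j$ that the KV statistic estimates, and put $\lambda(h)=\sqrt{2\log\{1/(2h)\}}$. At polynomial scales, the detection boundary of the KV test is $\sqrt{2\sigma^2}\,\lambda(h)$, where $\sigma^2$ is the long-run error variance. We show that the best possible boundary is

$$|\Delta_{ij}(u,h)|=\sqrt{v_{ij}}\;\lambda(h), \tag{1.2}$$

where $v_{ij}\le 2\sigma^2$ is the value of a variational problem for the joint law of errors and covariates.

One test attains (1.2) for every jointly stationary law that meets our moment and dependence conditions. If the law also has a smooth conditional density, no test does better. The two results match for $(\log T/T)^{1/3}\lesssim h\le e^{-\sqrt{\log T}}$. For Gaussian autoregressions, $v_{ij}$ is the residual variance of a zero-frequency regression on the covariates of all $n$ series. For other laws it can be much smaller than that variance.

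Several lines of earlier work are related. Exact constants in Gaussian white noise are due to Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001), whose mixture over disjoint intervals we use. Rohde (2008) studies the efficiency of multiscale signed-rank tests for independent symmetric errors. Köhne and Mies (2025) obtain optimal rates with linear scan statistics and extend their calibration to dependent non-Gaussian errors.

Adaptation to an unknown error density was developed by Stone (1975) and Bickel (1982). It was extended to parametric dynamics by Kreiss (1987) and Drost, Klaassen and Werker (1997), and to nonparametric regression by Linton and Xiao (2007). We borrow the one-step correction from this literature. Our variational problem is a time series version of Huber's (1964) description of Fisher information. Linear long-run adjustment for covariates appears in Hansen (1995), Jansson (2004) and the preprint *Regression Discontinuity in Time* (arXiv:2612.42106). We know of no earlier multiscale test that attains the exact constant when both the distribution and the form of the serial dependence are unknown.

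Section 2 sets out the model and defines $v_{ij}$. The test is built in Section 3, and Section 4 states the lower and upper bounds. Section 5 treats clustering and Section 6 gives examples. The proofs are in the Appendix.

## 2 The model framework

### 2.1 Notation

Let $e_t=g(\ldots,\eta_{t-1},\eta_t)$ with i.i.d. innovations $\eta_t$. We call such a process causal. As in Wu (2005), $\delta_q(e,t)$ is the $L^q$ norm of the change in $e_t$ when $\eta_0$ is replaced by an independent copy. We put $\Theta_q(e,t)=\sum_{s\ge t}\delta_q(e,s)$.

For a real process, $\omega^2(e)=\sum_{k\in\mathbb Z}\operatorname{Cov}(e_0,e_k)$ is the long-run variance. The vector $c_{ij}\in\mathbb R^n$ has entry $1$ in position $i$, entry $-1$ in position $j$ and zeros elsewhere.

### 2.2 Model and assumptions

The number $n$ of series and the number $d\ge0$ of covariates per series are fixed. Stacking (1.1) gives
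$$Y_t=m(t/T)+\boldsymbol\alpha+\boldsymbol\beta X_t+\varepsilon_t .$$
Write $V_t=(\varepsilon_t,X_t)\in\mathbb R^n\times\mathbb R^{nd}$. We assume the following.

**(A1)** The process $V$ is causal and centred, and has four moments. Moreover, $\Theta_4(V,t)=O((1+t)^{-\gamma})$ for some $\gamma>1/4$.

**(A2)** The trends may depend on $T$. They integrate to zero and are Lipschitz with a constant that does not depend on $T$.

**(A3)** The kernel $K$ is a symmetric Lipschitz probability density on $\mathbb R$ with support $[-1,1]$.

Conditions (C1), (C3), (C4) and (C6) of KV imply (A1) if the innovations of all errors and covariates are jointly i.i.d. over time.

We consider points $(u,h)$ with $Tu,Th\in\mathbb N$ and $[u-h,u+h]\subseteq[0,1]$. At such points, the weights of KV and the associated signal are
$$w_t(u,h)=\frac{K((t/T-u)/h)}{\{\sum_s K^2((s/T-u)/h)\}^{1/2}},\qquad \Delta_{ij}(u,h)=\sum_{t=1}^Tw_t(u,h)\,(m_i-m_j)(t/T).$$
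Let $\mathcal G_T^*$ be the set of these points with $T^{-2/5}\le h\le e^{-\sqrt{\log T}}$. Statements about the KV test need a further assumption.

**(KV)** The conditions of Theorem 4.1 in KV hold, with $\sigma>0$ and a grid $\mathcal G_T\supseteq\mathcal G_T^*$.

The lower bound needs a regularity condition. Fix a $\sigma$-finite measure $\nu$ on $\mathbb R^{nd}$.

**(R)** With respect to Lebesgue measure times $\nu$, the conditional density of $V_0$ given its past is
$$p(y_0\mid y_{-1},y_{-2},\ldots)=\exp\Big\{-\ell\Big(\sum_{l\ge0}A_ly_{-l}\Big)\Big\}.$$
The matrices $A_l$ have a common finite number of rows and satisfy $\sum_l\|A_l\|\log(2+l)<\infty$. The function $\ell$ has a bounded continuous Hessian. The formula defines a probability density for every past for which the series converges absolutely. The matrix $J$ in (2.1) is nonsingular.

Here $B_l$ consists of the first $n$ columns of $A_l$, and
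$$B=\sum_lB_l,\qquad \xi_t=\sum_lA_lV_{t-l},\qquad \zeta_t=B^\top\nabla\ell(\xi_t),\qquad J=\mathbb E[\zeta_0\zeta_0^\top]. \tag{2.1}$$
Thus $J$ is the Fisher information per observation for a slowly varying shift of the errors.

The form in (R) covers Markov chains of any finite order whose log transition density has a bounded continuous Hessian. It also covers invertible VARMA processes with Gaussian, logistic or Student innovations.

### 2.3 The efficiency bound

Let $\mathcal S$ be the class of continuously differentiable functions $\psi(y_0,\ldots,y_{-r})$ with bounded gradient. The memory $r$ is finite but arbitrary. Let $D\psi\in\mathbb R^n$ be the gradient at $\theta=0$ of
$$\theta\mapsto\psi\big(y_0+(\theta,0),\ldots,y_{-r}+(\theta,0)\big).$$
We identify $\psi$ with the process $\psi(V_t,\ldots,V_{t-r})$ and define
$$v_{ij}=\inf\big\{\omega^2(\psi):\ \psi\in\mathcal S,\ \mathbb E[D\psi]=c_{ij}\big\}. \tag{2.2}$$
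The constraint says that, on average, $\psi$ responds to a slow shift as $\varepsilon_{it}-\varepsilon_{jt}$ does. This difference is itself admissible, so $v_{ij}\le2\sigma^2$ under (KV).

## 3 The multiscale test

### 3.1 Preliminary steps

Split $\{1,\ldots,T\}$ into consecutive blocks with lengths between $\lceil T^{2/3}\rceil$ and $2\lceil T^{2/3}\rceil$. Let $\widehat U_t$ be $Y_t$ minus the average of $Y$ over the block containing $t$. Put $\widehat W_t=(\widehat U_t,X_t)$ for $t\ge1$ and $\widehat W_t=0$ for $t\le0$.

Next, fix a dictionary $f_1,f_2,\ldots\in\mathcal S$ of functions with bounded continuous Hessians. We require each $\psi\in\mathcal S$ to be the limit of a sequence of dictionary elements that have the same memory and uniformly bounded gradients. Convergence is pointwise, for both the functions and their gradients.

Such a dictionary exists. For each memory and each integer bound on the gradient, choose a countable set of these functions that is dense for local $C^1$ convergence. Mollification shows that the union of these sets has the required property.

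Let $\mathcal D_T$ consist of those $f_k$ with $k\le\log T$ whose memory, gradient and Hessian are all bounded by $\log T$. Each fixed $f_k$ belongs to $\mathcal D_T$ for large $T$.

### 3.2 Construction of the test statistics

For a pair $(i,j)$ and $f\in\mathcal D_T$, define the pseudo-observations
$$\widetilde Y_t=Y_{it}-Y_{jt}+f(\widehat W_t,\ldots,\widehat W_{t-r})-\widehat a^\top\widehat U_t,\qquad \widehat a=\frac1T\sum_{t=1}^TDf(\widehat W_t,\ldots,\widehat W_{t-r}).$$
The term $\widehat a^\top\widehat U_t$ cancels the first-order effect of estimating the trend by block averages. The local statistic is
$$S^f_{ij}(u,h)=\sum_{t=1}^Tw_t(u,h)\Big(\widetilde Y_t-\frac1T\sum_{s=1}^T\widetilde Y_s\Big).$$

We estimate its scale as in Wu and Zhao (2007). Let $s_T=\lfloor T^{1/4}\rfloor$ and $M_T=\lfloor T/s_T\rfloor$. Let $\Sigma_k$ be the sum of $\widetilde Y_t$ over the $k$-th block of length $s_T$, and set
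$$(\widehat\omega^f_{ij})^2=\frac1{2s_T(M_T-1)}\sum_{k=2}^{M_T}(\Sigma_k-\Sigma_{k-1})^2 .$$

### 3.3 The test procedure

Put $a_T=\log\log T$. The *supplementary test* rejects $H_0^{[i,j]}(u,h)$ at $(u,h)\in\mathcal G_T^*$ if
$$|S^f_{ij}(u,h)|>(\widehat\omega^f_{ij}+a_T^{-1})\{\lambda(h)+a_T\}\quad\text{for some }f\in\mathcal D_T. \tag{3.1}$$
The *combined test* rejects a local hypothesis if the supplementary test or the level-$\alpha$ KV test does. It rejects $H_0:m_1=\cdots=m_n$ if it rejects some local hypothesis.

## 4 Theoretical properties

We begin with the lower bound. Let $\mathbb E_0$ denote expectation when $m=0$ and $\boldsymbol\alpha=0$.

**Theorem 4.1.** *Let (A1), (A3) and (R) hold. Then*
$$v_{ij}=c_{ij}^\top J^{-1}c_{ij}>0.$$
*Let $\vartheta\in(0,1)$, and let $h=h_T\to0$ with $Th\in\mathbb N$ and $h\ge c(\log T/T)^{1/3}$ for some $c>0$. There are finite sets $\mathcal A_T$ of parameters $(m,\boldsymbol\alpha)$ with the following properties.*

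*(i) All members satisfy (A2) with one Lipschitz constant, and each has $|\Delta_{ij}(u,h)|\ge\vartheta\sqrt{v_{ij}}\,\lambda(h)$ for some $u$.*

*(ii) Any sequence of tests $\tau_T$, which may depend on $\boldsymbol\beta$ and on the law of $V$, satisfies*
$$\min_{(m,\boldsymbol\alpha)\in\mathcal A_T}\mathbb E_{m,\boldsymbol\alpha}[\tau_T]\le\mathbb E_0[\tau_T]+o(1).$$

The matching upper bound does not need (R).

**Theorem 4.2.** *Let (A1)–(A3) hold.*

*(i) With probability tending to one, the supplementary test rejects no true local hypothesis.*

*(ii) Let $\kappa>0$. Suppose that nonrandom points $(u,h)=(u_T,h_T)\in\mathcal G_T^*$ satisfy*
$$|\Delta_{ij}(u,h)|\ge(\sqrt{v_{ij}}+\kappa)\lambda(h). \tag{4.1}$$
*Then the supplementary test rejects $H_0^{[i,j]}(u,h)$ with probability tending to one.*

*(iii) If (KV) also holds, the combined test has familywise error rate at most $\alpha+o(1)$. Under $H_0$ it rejects with probability $\alpha+o(1)$.*

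Parts (i) and (ii) require no estimate of the slopes, no exogeneity and no independence across series. Together, the theorems give the exact separation in supremum norm.

**Corollary 4.3.** *Let (A1) and (R) hold, and take $K(x)=(1-|x|)_+$. Fix $L>0$, $\kappa\in(0,1)$ and a compact interval $I\subset(0,1)$ of positive length. Consider trends that satisfy (A2) and for which $m_i-m_j$ is $L$-Lipschitz. Put*
$$r_T=\Big(\frac{L\,v_{ij}\log T}{T}\Big)^{1/3}.$$
*If $\sup_I|m_i-m_j|\ge(1+\kappa)r_T$, the supplementary test rejects a hypothesis for the pair $(i,j)$ with probability tending to one. On the other hand, there are sets of such trends with $\sup_I|m_i-m_j|\ge(1-\kappa)r_T$ for which Theorem 4.1(ii) holds.*

The next result shows that the KV test does not share in the gain.

**Proposition 4.4.** *Let (A2), (A3) and (KV) hold. Let $(u,h)\in\mathcal G_T^*$ be nonrandom with $h\le T^{-c}$ for some $c>0$.*

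*(i) If $|\Delta_{ij}(u,h)|\ge\vartheta\sqrt2\,\sigma\lambda(h)$ for a fixed $\vartheta>1$, the KV test rejects $H_0^{[i,j]}(u,h)$ with probability tending to one.*

*(ii) Suppose that $m(t/T)$ equals $w_t(u,h)z_T$ up to an additive constant. If $\max_{k,l}|c_{kl}^\top z_T|\le\vartheta\sqrt2\,\sigma\lambda(h)$ for a fixed $\vartheta<1$, the KV test rejects $H_0$ with probability at most $\alpha+o(1)$.*

**Remark 4.5.** For Gaussian white noise errors and independent Gaussian white noise covariates, $v_{ij}=2\sigma^2$. The KV constant therefore cannot be improved in the worst case over laws. Our improvement holds for each fixed law. We claim no uniformity over laws and make no statement about finite samples. The construction also relies on stationarity of the joint law of errors and covariates.

## 5 Clustering

Suppose that the series fall into groups with a common trend. KV apply complete linkage to their pairwise multiscale statistics and cut the tree at their critical value $q_{n,T}(\alpha)$. We modify the input to this algorithm. Whenever the supplementary test makes a rejection for a pair, we raise the dissimilarity of that pair to at least $q_{n,T}(\alpha)+1$.

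**Proposition 5.1.** *Let (A1)–(A3) and (KV) hold. Suppose that every pair $(i,j)$ from different groups satisfies (4.1) at some point of $\mathcal G_T^*$, for a fixed $\kappa>0$. Then the modified algorithm recovers the groups and their number with probability at least $1-\alpha+o(1)$.*

## 6 Examples

Suppose first that $V$ satisfies (A1) and is a Gaussian autoregression. That is, $\sum_lA_lV_{t-l}$ is standard normal and independent of the past, where the $A_l$ are square and summable as in (R), and $A_0$ is invertible. Let $\Omega$ be the long-run covariance matrix of $V$ and put $A=\sum_lA_l$. Then $A\Omega A^\top$ is the identity, so $J=B^\top B$ is the upper left block of $\Omega^{-1}$. Hence
$$v_{ij}=c_{ij}^\top\big(\Omega_{\varepsilon\varepsilon}-\Omega_{\varepsilon X}\Omega_{XX}^{-1}\Omega_{X\varepsilon}\big)c_{ij}. \tag{6.1}$$
In this case the KV constant is optimal exactly when $\varepsilon_i-\varepsilon_j$ has zero long-run covariance with every covariate in the panel.

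In the three examples below, the series are independent copies of one process and $\sigma=1$. Each example satisfies (A1), (R) and the conditions of KV on errors and covariates. Each has $v_{ij}=2/J_1$, where $J_1$ is the information for one series. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Example 6.1 (feedback).** Let $\varepsilon_{it}$ and $Z_{it}$ be independent standard normal variables, and put
$$X_{it}=\rho\,\varepsilon_{i,t-2}+\sqrt{1-\rho^2}\,Z_{it},\qquad|\rho|<1.$$
The contemporaneous first differences of $X_i$ and $\varepsilon_i$ are independent. Formula (6.1) gives $v_{ij}=2(1-\rho^2)$.

**Example 6.2 (strict exogeneity).** For $k\in\mathbb N$, let $(\varepsilon_{it},X_{it})$ be i.i.d. with density
$$\phi(e)\phi(x)\big\{1+\tfrac12\cos(2\pi k\Phi(e))\cos(2\pi\Phi(x))\big\}.$$
Both coordinates are standard Gaussian white noise. The density is even in $e$, so the errors have conditional mean zero given all covariates. Linear adjustment therefore gains nothing. The score is
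$$e+\frac{\pi k\,\phi(e)\sin(2\pi k\Phi(e))\cos(2\pi\Phi(x))}{1+\frac12\cos(2\pi k\Phi(e))\cos(2\pi\Phi(x))}.$$
The denominator lies in $[1/2,3/2]$. The Riemann–Lebesgue lemma then gives $J_1\asymp k^2$, so $v_{ij}\asymp k^{-2}$ as $k\to\infty$.

**Example 6.3 (no covariates).** Let $\varepsilon_{it}=\Phi^{-1}(G_t)$, where
$$G_t=G_{t-1}+G_{t-2}+N_t\pmod 1$$
and the $N_t$ are i.i.d. with density $1+\frac12\cos(2\pi kx)$ on $[0,1]$. The uniform law of $(G_0,G_1)$ is stationary. For $t\ge1$, the coefficient of $G_1$ in $G_t$ is a positive Fibonacci number. Thus the errors are pairwise independent standard normal variables.

The transition density of $G$ is at least $1/2$, so each step can be generated as a fresh uniform draw with probability $1/2$. Two successive fresh draws erase the past. This gives a causal representation with geometric dependence. The score is
$$\varepsilon_{it}+\frac{\pi k\sin(2\pi kN_t)}{1+\frac12\cos(2\pi kN_t)}\{\phi(\varepsilon_{it})-\phi(\varepsilon_{i,t-1})-\phi(\varepsilon_{i,t-2})\},$$
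and the same argument as before gives $v_{ij}\asymp k^{-2}$.

In each example, take $z_T$ proportional to $c_{ij}$ in Proposition 4.4(ii), with $h\sim T^{-1/4}$. Let $|\Delta_{ij}|/\lambda(h)$ converge to a number in $(\sqrt{v_{ij}},\sqrt2)$. Then the combined test is consistent, while the KV test has asymptotic power at most $\alpha$. The ratio of the two endpoints can be made arbitrarily large.

## A Appendix

The symbols $C$ and $c$ denote positive constants that may change between occurrences. We write $\widetilde O(x)$ for a quantity bounded by $Cx(\log T)^C$, and $\widetilde O_p(x)$ if this bound holds with probability tending to one. Bounds are simultaneous over pairs, over $f\in\mathcal D_T$ and over the intervals in question. Put $\iota=1/\log T$.

### Auxiliary results

Let $e$ be a centred real causal process. The martingale decomposition of Wu (2005, 2007), with the inequalities of Burkholder and Doob, gives
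$$\Big\|\max_{k\le N}\Big|\sum_{t\le k}x_te_t\Big|\Big\|_4\le C\,\Theta_4(e,0)\Big(\sum_{t\le N}x_t^2\Big)^{1/2} \tag{A.1}$$
for deterministic $x_t$. It also gives
$$\omega(e)\le\Theta_2(e,0),\qquad\sum_{|k|\ge N}|\operatorname{Cov}(e_0,e_k)|\le2\,\Theta_2(e,0)\,\Theta_2(e,N).$$
The map $\omega$ is a seminorm. By dominated convergence,
$$\|e^{(k)}_0\|_2\to0\ \text{ and }\ \sum_t\sup_k\delta_2(e^{(k)},t)<\infty\quad\Longrightarrow\quad\omega(e^{(k)})\to0. \tag{A.2}$$

We also use Theorem 2 of Wu and Wu (2016). If $\gamma'>1/4$ and $\Theta_4(e,t)\le\Gamma(1+t)^{-\gamma'}$ for all $t$, then
$$\mathbb P\Big(\Big|\sum_tx_te_t\Big|\ge y\Big)\le\frac{C\Gamma^4\sum_tx_t^4}{y^4}+C\exp\Big(-\frac{cy^2}{\Gamma^2\sum_tx_t^2}\Big), \tag{A.3}$$
with constants depending only on $\gamma'$.

Call $e$ *tame* if $\Theta_4(e,t)=\widetilde O((1+t)^{-\gamma})$ uniformly in $t$. The process may depend on $T$. Call a weight sequence *$N$-regular* if it is supported on at most $2N$ consecutive times, and its supremum and total variation are at most $CN^{-1/2}$. The weights $w_t(u,h)$ are $Th$-regular.

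For tame $e$ and $N$-regular weights with $\sum_t w_t^2=1$, we have
$$\operatorname{Var}\Big(\sum_tw_te_t\Big)-\omega^2(e)=-\frac12\sum_k\operatorname{Cov}(e_0,e_k)\sum_t(w_{t+k}-w_t)^2=\widetilde O(N^{-1/8}). \tag{A.4}$$
To obtain the last bound, estimate the inner sum by $\min\{4,C|k|/N\}$ and split the outer sum at $|k|=\sqrt N$.

**Lemma A.1.** *Let $e$ be tame, $(u,h)\in\mathcal G_T^*$ and $1\le y\le\log T$. Then*
$$\mathbb P\Big(\Big|\sum_tw_t(u,h)e_t\Big|>(\omega(e)+\iota)y\Big)\le2\exp(-y^2/2)+\widetilde O(T^{-1/2}).$$

**Proof.** Write $\omega=\omega(e)$, $N=Th\ge T^{3/5}$ and $p=\lfloor T^{1/40}\rfloor$. Put $e'_t=\mathbb E[e_t\mid\eta_{t-p},\ldots,\eta_t]$ and $e''=e-e'$. Then $\delta_4(e',t)\le\delta_4(e,t)$ and $\|e''_0\|_4\le\Theta_4(e,p)$. Hence
$$\delta_4(e'',t)\le2\min\{\delta_4(e,t),\Theta_4(e,p)\}.$$
Splitting the sum over $t$ at $p^{\gamma/2}$ gives $\Theta_4(e'',0)=O(T^{-c})$. Since $e''$ is also tame, (A.3) applies to it with a fixed $\gamma'\in(1/4,\gamma)$ and $\Gamma=O(T^{-c})$. Thus $|\sum_t w_te''_t|\le\iota/4$ outside an event of probability $\widetilde O(1/N)$.

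Divide time into alternating long blocks of length $p^2$ and short blocks of length $p$. The sums of $w_te'_t$ over the long blocks are independent, and so are those over the short blocks. By (A.1), the fourth moments of all these sums add up to $\widetilde O(p^2/N)$. They are therefore all at most $\iota^3$ in absolute value, outside an event of probability $\widetilde O(T^{-1/2})$.

By (A.1), the short blocks have total variance $\widetilde O(1/p)$. By (A.4) and the triangle inequality, the long blocks have total variance at most $(\omega+\iota/4)^2$ for large $T$.

Truncate the block sums from above at $\iota^3$. Their means become nonpositive and their second moments do not increase. For a family with total variance $s^2$, Bernstein's inequality bounds the probability that the truncated sums add up to more than $x$ by
$$\exp\{-x^2/(2s^2+2\iota^3x/3)\}.$$
For the long blocks and $x=(\omega+\iota/2)y$, this is at most $\exp(-y^2/2)$. For the short blocks and $x=\iota/4$, it is at most $\exp(-c\log^2T)$. Repeating the argument with the opposite sign completes the proof. ∎

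**Lemma A.2.** *Consider $\widetilde O(1)$ uniformly tame processes. With probability tending to one, all of them satisfy*
$$\Big|\sum_tw_t(u,h)e_t\Big|\le(\omega(e)+\iota)\{\lambda(h)+a_T\}\qquad\text{for all }(u,h)\in\mathcal G_T^*.$$

**Proof.** There are $O(\log T)$ dyadic ranges $H\le h<2H$. Fix one and put $\epsilon_l=2^{-l}(\log T)^{-C_0}$. Partition the $(u,h)$-plane into squares of side $\epsilon_lH$. Let $\mathcal N_l$ contain one grid point of the range from each square that has one. Then $|\mathcal N_l|\le C/(\epsilon_l^2H)$. After $O(\log T)$ levels, $\mathcal N_l$ contains every grid point of the range.

Link each point of $\mathcal N_{l+1}$ to the point of $\mathcal N_l$ in its square. Since $K$ is Lipschitz, the difference $x$ of the two weight sequences satisfies
$$\sum_t x_t^2\le C\epsilon_l^2,\qquad\sum_t x_t^4\le C\epsilon_l^4/(TH).$$
Apply (A.3) with $y=\iota^3$. For large $C_0$, the probability that some link contributes more than $\iota^3$ is
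$$\widetilde O\big(1/(TH^2)+T^2\exp(-\log^2T)\big)=\widetilde O(T^{-1/5}).$$
Outside this event, each weighted sum is within $O(\iota^2)$ of a weighted sum indexed by $\mathcal N_0$.

On $\mathcal N_0$, use Lemma A.1 with $y=\lambda(h)+a_T/2$. We have $\exp(-y^2/2)\le2h\exp(-a_T^2/8)$, so the total failure probability is $\widetilde O(\exp(-a_T^2/8)+T^{-1/10})$. Both failure probabilities still tend to zero after summing over ranges and processes. Finally, $\lambda$ varies by $o(1)$ within a range. ∎

### Proof of Theorem 4.1

Write $v^\circ=c_{ij}^\top J^{-1}c_{ij}$. We first show that $v_{ij}\le v^\circ$ and prove the lower bound with $v^\circ$ in place of $v_{ij}$. Equality then follows from Theorem 4.2, whose proof does not use the present theorem.

#### Step 1: Identities for the score

Let $\mathcal Z$ be the linear span of the ranges of the $B_l$. It is finite-dimensional, so it contains the range of $B$. Each $z\in\mathcal Z$ is the change in $\xi_t$ caused by shifting finitely many current and past errors. Shifting the past gives another probability density by (R), and shifting the current error preserves Lebesgue measure. Therefore
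$$\mathbb E\big[\exp\{\ell(\xi_t)-\ell(\xi_t+xz)\}\mid V_{t-1},V_{t-2},\ldots\big]=1\qquad(x\in\mathbb R).$$

The Hessian is bounded, so the exponent equals $-xz^\top\nabla\ell(\xi_t)+O(x^2)$. It follows that $z^\top\nabla\ell(\xi_t)$ has all exponential moments. We may thus differentiate twice at $x=0$ under the expectation. This gives
$$\mathbb E[z^\top\nabla\ell(\xi_t)\mid V_{t-1},V_{t-2},\ldots]=0,\qquad B^\top\mathbb E[\nabla^2\ell(\xi_0)]B=J. \tag{A.5}$$

#### Step 2: The inequality $v_{ij}\le v^\circ$

By (A.5), $\psi^*=c_{ij}^\top J^{-1}\zeta$ is a martingale difference sequence, so $\omega^2(\psi^*)=v^\circ$. Define $\psi_r\in\mathcal S$ by replacing $\xi_t$ in $\psi^*$ with $\sum_{l\le r}A_lV_{t-l}$.

Then $\psi_r\to\psi^*$ in $L^2$. All these processes have dependence measures bounded by $C\sum_l\|A_l\|\delta_2(V,t-l)$, which is summable in $t$. Hence $\omega(\psi_r-\psi^*)\to0$ by (A.2).

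Bounded convergence and (A.5) give $\mathbb E[D\psi_r]\to c_{ij}$. The functions $\psi_r+(c_{ij}-\mathbb E[D\psi_r])^\top\varepsilon_t$ are therefore admissible in (2.2) and have long-run variances tending to $v^\circ$.

#### Step 3: The alternatives

Put $N=Th$, $M=\lfloor1/(4h)\rfloor$ and $z=J^{-1}c_{ij}/\sqrt{v^\circ}$. Then $z^\top Jz=1$ and $c_{ij}^\top z=\sqrt{v^\circ}$. Choose $\mu=\mu_T$ with $\mu/\lambda(h)\to\vartheta'\in(\vartheta,1)$. For $1\le k\le M$, let $u_k=(4k-3)h$ and
$$g_k(x)=\frac{\mu\,K((x-u_k)/h)}{\{\sum_sK^2((s/T-u_k)/h)\}^{1/2}}\;z.$$
The $k$-th alternative has $\boldsymbol\alpha=\int_0^1g_k$ and $m=g_k-\boldsymbol\alpha$.

Its Lipschitz constant is at most $C\{\log T/(Th^3)\}^{1/2}=O(1)$. Its signal is $\Delta_{ij}(u_k,h)=\mu\sqrt{v^\circ}\{1-O(h)\}$. This proves (i) for large $T$.

The shift $\theta_t=g_k(t/T)=\mu w_t(u_k,h)z$ is supported on the first half of
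$$I_k=\{4(k-1)N+1,\ldots,4kN\}.$$
With $\boldsymbol\beta$ known, the data are $V_t+(\theta_t,0)$ for $1\le t\le T$. We also reveal $(V_t)_{t\le0}$, which can only help a test. Denote the resulting laws by $P_k$ and the null law by $P_0$.

Put $z_t=\sum_lB_l\theta_{t-l}\in\mathcal Z$. Under $P_k$, with $\xi_t$ computed from the unshifted process $V$,
$$\log\frac{dP_k}{dP_0}=\sum_{t=1}^T\{\ell(\xi_t+z_t)-\ell(\xi_t)\}.$$
The terms before $I_k$ vanish. Let $R_k$ be the product of the conditional likelihood ratios over $t\in I_k$, viewed as a function of the data, and put $dQ_k=R_k\,dP_0$.

The laws $Q_k$ and $P_k$ agree up to the end of $I_k$. By (A.5), Taylor's formula and Young's convolution inequality, their Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_k,Q_k)\le C\sum_{t>4kN}|z_t|^2\le C\mu^2\Big(\sum_{l\ge2N}\|A_l\|\Big)^2=O\Big(\frac{\log T}{\log^2N}\Big)=o(1), \tag{A.6}$$
uniformly in $k$.

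#### Step 4: The size of the likelihood ratio

The law of $R_k$ under $P_k$ does not depend on $k$, so take $k=1$. Expand each term of $\log R_1$ to second order. By (A.5), the linear terms are martingale differences. Their total variance is $O(\sum_t|z_t|^2)=O(\mu^2)$, so their sum is $o_p(\mu^2)$.

In the quadratic terms, $\max_t|z_t|\le C\mu/\sqrt N\to0$. By continuity and boundedness of the Hessian, evaluating it at $\xi_t$ causes an error of $o(\mu^2)$ in $L^1$. We may also replace $z_t$ by $B\theta_t$, because
$$\Big(\sum_t|z_t-B\theta_t|^2\Big)^{1/2}\le C\mu\sum_l\|A_l\|\min\{1,l/N\}=o(\mu).$$
What remains is
$$\frac{\mu^2}2\sum_tw_t^2\;z^\top B^\top\nabla^2\ell(\xi_t)Bz.$$
The weights $w_t^2$ sum to one and have total variation $O(1/N)$. Summation by parts, the ergodic theorem and (A.5) show that the sum tends to one in probability. Since $\lambda^2(h)/2\sim\log M$, we obtain
$$\log R_1=(\vartheta'^2+o_p(1))\log M\quad\text{under }P_1.$$
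In particular, $\pi_T:=P_1(R_1>M^{\vartheta'})\to0$.

#### Step 5: The mixture

Let $\mathcal F_k$ be generated by the data up to the end of $I_k$. Then $\mathbb E_0[R_k\mid\mathcal F_{k-1}]=1$. Put $\bar R_k=R_k1\{R_k\le M^{\vartheta'}\}$. We have $\mathbb E_0[R_k-\bar R_k]=\pi_T$ and $\mathbb E_0[\bar R_k^2]\le M^{\vartheta'}$.

The variables $\bar R_k-\mathbb E_0[\bar R_k\mid\mathcal F_{k-1}]$ are orthogonal. Consequently,
$$\mathbb E_0\Big|\frac1M\sum_{k=1}^MR_k-1\Big|\le M^{(\vartheta'-1)/2}+2\pi_T\to0.$$
By (A.6) and Pinsker's inequality, the total variation distance between $M^{-1}\sum_kP_k$ and $P_0$ tends to zero. Minimum power is at most average power, which proves (ii).

#### Step 6: Equality

Suppose that $v_{ij}<v^\circ$. Take $h=\lfloor T^{3/4}\rfloor/T$ and choose $\vartheta<1$ with $\vartheta\sqrt{v^\circ}>\sqrt{v_{ij}}$. By Theorem 4.2, the supplementary test has size tending to zero. Its power tends to one along every sequence of the alternatives above. This contradicts Step 5, so $v_{ij}=v^\circ$. ∎

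### Proof of Theorem 4.2

Put $U_t=\varepsilon_t+\boldsymbol\beta X_t$ and $W_t=(U_t,X_t)$. The map from $V$ to $W$ is linear and invertible, and commutes with shifts of the first $n$ coordinates. Thus $W$ satisfies (A1) and gives the same value in (2.2).

For $f\in\mathcal D_T$, write $f_t=f(W_t,\ldots,W_{t-r})$. Let $g_{lt}$ be its gradient with respect to $U_{t-l}$. Define
$$a^{(l)}=\mathbb E[g_{lt}],\qquad a=\sum_{l=0}^ra^{(l)},\qquad e_t=(c_{ij}-a)^\top U_t+f_t-\mathbb E[f_t].$$
By the bounds defining $\mathcal D_T$, the process $e$ and the coordinates of $g_{lt}-a^{(l)}$ are uniformly tame.

#### Step 1: The pseudo-observations

Define $\varrho_t$ by
$$\widetilde Y_t=c_{ij}^\top\{m(t/T)+\boldsymbol\alpha\}+\mathbb E[f_t]+e_t+\varrho_t.$$
We claim that
$$\frac1T\sum_t\varrho_t^2=\widetilde O_p(T^{-2/3}),\qquad\sum_tw_t\varrho_t=\widetilde O_p(T^{-1/12}), \tag{A.7}$$
simultaneously for all $N$-regular weights on $\{1,\ldots,T\}$ with $T^{3/5}\le N\le T$.

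Write $\widehat U_t=U_t-b_t$. Then $b_t$ is the block average of $U$, plus the block average of $m$, minus $m(t/T)$. Apply (A.3) with $y=\log T$ to the standardised sum of $U$ over each of the $O(T^{1/3})$ blocks. Together with (A2), this gives
$$\max_t|b_t|=\widetilde O_p(T^{-1/3}).$$
The total variation of $b$ within a block is $O(T^{-1/3})$. The Hessian bound and (A.1) also give $\widehat a-a=\widetilde O_p(T^{-1/3})$.

For $t\le r$ we have $\varrho_t=\widetilde O_p(1)$, and these terms are negligible in (A.7). For $t>r$, Taylor's formula yields
$$\varrho_t=-\sum_l(g_{lt}-a^{(l)})^\top b_{t-l}+\sum_la^{(l)\top}(b_t-b_{t-l})-(\widehat a-a)^\top\widehat U_t+\widetilde O_p(T^{-2/3}). \tag{A.8}$$
This proves the first claim in (A.7). For the second, we bound the weighted sums of the four terms in (A.8).

*First term.* Fix $l$ and split the sum according to the block containing $t-l$. There are $O(1+NT^{-2/3})$ pieces. On each piece, $w_tb_{t-l}$ has supremum and total variation $\widetilde O_p(N^{-1/2}T^{-1/3})$. By (A.1) and a fourth-moment union bound over the blocks, all partial sums of $g_{lt}-a^{(l)}$ within pieces are $\widetilde O_p(T^{1/3+1/12})$. Summation by parts gives
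$$\widetilde O_p\big(T^{1/12}\{N^{-1/2}+N^{1/2}T^{-2/3}\}\big)=\widetilde O_p(T^{-1/12}).$$

*Second term.* Shifting the index moves the difference onto the weights. The result is $\widetilde O_p(N^{-1/2}T^{-1/3})$.

*Third term.* Summation by parts and (A.1) give $\sum_t w_tU_t=O_p(\sqrt{T/N})=O_p(T^{1/5})$. Also $\sum_t w_tb_t=\widetilde O_p(T^{1/6})$. Multiplying by $\widehat a-a$ gives $\widetilde O_p(T^{-2/15})$.

*Fourth term.* Its weighted sum is $\widetilde O_p(N^{1/2}T^{-2/3})=\widetilde O_p(T^{-1/6})$.

This proves (A.7). Apply it to the kernel weights and to the constant weights $T^{-1/2}$. The time averages of $m$ and $e$ are $O(1/T)$ and $\widetilde O_p(T^{-1/2})$, respectively, and $\sum_tw_t(u,h)\le C\sqrt{Th}$. Hence, uniformly on $\mathcal G_T^*$,
$$S^f_{ij}(u,h)-\Delta_{ij}(u,h)-\sum_tw_t(u,h)e_t=\widetilde O_p(T^{-1/12}+\sqrt h)=o_p(\iota). \tag{A.9}$$

#### Step 2: The variance estimator

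As a function of its input sequence, $\widehat\omega$ is a seminorm that vanishes on constants. Its value at the trend is $O(s_T^{3/2}/T)$. By (A.7) and the Cauchy–Schwarz inequality, its value at $\varrho$ is $\widetilde O_p(s_T^{1/2}T^{-1/3})$.

It remains to consider the input $e$. By (A.4), $\mathbb E[\widehat\omega^2(e)]=\omega^2(e)+\widetilde O(s_T^{-1/8})$. Let $d_k$ be the $L^2$ norm of the change in the sum of squared block differences when $\eta_k$ is resampled. Hölder's inequality and (A.1) give
$$d_k\le\widetilde O(\sqrt{s_T})\sum_{t=1}^T\delta_4(e,t-k).$$
Thus $\max_kd_k=\widetilde O(\sqrt{s_T})$ and $\sum_kd_k=\widetilde O(T\sqrt{s_T})$. The Efron–Stein inequality yields $\operatorname{Var}(\widehat\omega^2(e))=\widetilde O(s_T/T)$. By Chebyshev's inequality and a union bound,
$$\max_{f,i,j}|\widehat\omega^f_{ij}-\omega(e)|=O_p(T^{-c}). \tag{A.10}$$

#### Step 3: Error control

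Combine Lemma A.2 with (A.9) and (A.10). With probability tending to one,
$$|S^f_{ij}(u,h)-\Delta_{ij}(u,h)|\le(\widehat\omega^f_{ij}+a_T^{-1})\{\lambda(h)+a_T\}$$
for all $f$, all pairs and all $(u,h)\in\mathcal G_T^*$. A true local hypothesis has $\Delta_{ij}(u,h)=0$, which proves (i).

Propositions 4.3 and 4.5 of KV give size $\alpha+o(1)$ and familywise error rate at most $\alpha+o(1)$ for their test. Together with (i), this proves (iii).

#### Step 4: Power

Choose an admissible $\psi$, viewed as a function of $W$, with $\omega(\psi)<\sqrt{v_{ij}}+\kappa/2$. Let dictionary elements $f$ converge to $\psi$ as in Section 3.1. Along this sequence, $a\to c_{ij}$ by bounded convergence and $\omega(f-\psi)\to0$ by (A.2). Hence some fixed $f$ has $\omega(e)<\sqrt{v_{ij}}+\kappa/2$.

This $f$ belongs to $\mathcal D_T$ for large $T$. At the given nonrandom point, $\sum_t w_te_t=O_p(1)$. By (A.9),
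$$|S^f_{ij}(u,h)|\ge(\sqrt{v_{ij}}+\kappa)\lambda(h)-O_p(1).$$
On $\mathcal G_T^*$ we have $a_T=o(\lambda(h))$. By (A.10), the threshold in (3.1) is therefore at most $(\sqrt{v_{ij}}+\kappa/2+o_p(1))\lambda(h)$. This proves (ii). ∎

### Proof of Corollary 4.3

For $h\asymp r_T$ we have $\lambda^2(h)\sim\frac23\log T$ and $\sum_sK^2((s/T-u)/h)\sim\frac23Th$.

For the first claim, take $h=\lfloor Tr_T/L\rfloor/T$. Let $u$ be a grid location nearest to a maximiser of $|m_i-m_j|$ on $I$. After a change of sign if necessary, the Lipschitz condition gives
$$(m_i-m_j)(x)\ge(1+\kappa/2)\,r_TK((x-u)/h)\qquad\text{on }[u-h,u+h]$$
for large $T$. Hence $|\Delta_{ij}(u,h)|\ge(1+\kappa/2+o(1))\sqrt{v_{ij}}\,\lambda(h)$, and Theorem 4.2(ii) applies.

For the second claim, use the alternatives from the proof of Theorem 4.1 with $h\sim(1-\kappa/2)r_T/L$. Choose $\mu$ so that the triangle $c_{ij}^\top g_k$ has height $Lh$. It is then $L$-Lipschitz, and $\mu/\lambda(h)\to(1-\kappa/2)^{3/2}<1$. After centring, its maximum exceeds $(1-\kappa)r_T$ for large $T$. Keep only the alternatives with $u_k\in I$. This changes $M$ by a constant factor and leaves Steps 3–5 intact. ∎

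### Proof of Proposition 4.4

We use three facts from KV. By the proofs of their Propositions A.7 and A.9, the standardised noise statistics can be coupled with their Gaussian versions with a uniform error of $o_p(1)$. By their Theorem 4.1, the distribution functions of the two corrected maxima differ uniformly by $o(1)$. By the proof of their Proposition A.8, the Gaussian maximum puts mass at most $C\delta\sqrt{\log T}$ on any interval of length $\delta$.

For the Gaussian statistics, take nets as in Lemma A.2 with relative mesh $(\log T)^{-2}$. There are at most $T^2$ grid points, so the discretisation error is $o_p(1)$. A union bound on the nets gives $q_{n,T}(\alpha)\le a_T+o(1)$. The grid contains $\lfloor1/(2h)\rfloor$ intervals of scale $h$ with disjoint interiors. The Gaussian statistics on these intervals are independent, up to a centring term of order $O_p(\sqrt h)$. Hence $q_{n,T}(\alpha)\ge-o(1)$.

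The noise statistic at the point $(u,h)$ is $O_p(1)$, and $a_T=o(\lambda(h))$. This proves (i).

For (ii), the standardised contribution of the trends at $(u',h')$ is at most $(\vartheta+o_p(1))\lambda(h)(\chi+C\sqrt h)$, where
$$\chi=\sum_tw_t(u,h)w_t(u',h')\le\min\big\{1,\ C\sqrt{h/h'},\ C\sqrt{h'/h}\big\}.$$
Call $(u',h')$ *near* if $h'\le\sqrt h$ and its interval meets $[u-h,u+h]$. At all other points, the contribution of the trends is $O_p(T^{-c})$. By the facts above, a rejection at one of those points has probability at most $\alpha+o(1)$.

In the dyadic range of $h'$, the net has $\widetilde O(1+h/h')$ near points. A Gaussian union bound shows that the corrected statistics at near points are simultaneously at most
$$(\vartheta+o_p(1))\lambda(h)\chi+\sqrt{2\log(1+h/h')}-\lambda(h')+O_p(a_T).$$
If $|\log(h'/h)|\le2a_T$, this is at most $-(1-\vartheta-o_p(1))\lambda(h)$. Otherwise the first term is $o_p(1)$. In that case we use
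$$\lambda^2(h')-2\log(1+h/h')=2\log\frac1{2(h+h')}\ge c\log T$$
together with $\lambda(h')\le\sqrt{2\log T}$. In both cases the bound is below $-c\sqrt{\log T}$ with probability tending to one. Thus the probability of a rejection at a near point tends to zero. ∎

### Proof of Proposition 5.1

There are finitely many pairs. By Theorem 4.2, the following event has probability at least $1-\alpha+o(1)$: every dissimilarity within a group is at most $q_{n,T}(\alpha)$, and every dissimilarity between groups exceeds it. On this event, complete linkage finishes all merges within groups before it makes a merge between groups. Cutting the tree at $q_{n,T}(\alpha)$ therefore returns the true partition. ∎
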